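\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\diag}{\mathrm{diag}}

\title{What does it take to bound the mixing of an MPNN?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
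The mixed second derivatives of a Message Passing Neural Network (MPNN) record how strongly it couples the features of two nodes. The main theorem of Di Giovanni et al.\ (2024) bounds these derivatives in terms of the depth, the weights and the graph. Its proof runs through two inductions on the depth, in coordinates and with Kronecker products. We prove the same theorem, with the same constants, from an estimate for a \emph{single layer} and one use of the product rule. We also simplify the proof of its principal consequence, the lower bound on the depth in terms of commute time. One geometric series gives a \emph{stronger bound in which commute time does not appear}, and the original inequality follows at once.
\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) \citep{gilmer} compute on a graph by repeatedly updating each node from its neighbours. Information exchanged in this way may be lost before it reaches a poorly connected node, an effect called \textbf{over-squashing} \citep{alon}. The first mathematical accounts of it estimated Jacobians of node features \citep{topping,black,dg23}. \citet{dg24} moved to second derivatives, which detect whether a prediction depends on two nodes \emph{jointly}. Their main result (their Theorem 3.2) bounds this \textbf{mixing} for a broad class of MPNNs. From it they deduce (their Theorem 4.4) a number of layers that any task with prescribed mixing requires.

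The proofs are long. The first establishes a Jacobian bound by induction. It then arranges the Hessian of each node as a $d\times d^2$ matrix and carries a closed formula through a second induction. The proof of the depth bound estimates several spectral sums separately in order to bring out the commute time. It is natural to ask:
\begin{center}
How much of this work do the two theorems \emph{need}?
\end{center}

\textbf{Contributions.} We give short and complete proofs of both statements.
\begin{itemize}
\item We prove the mixing bound in its full generality: vector features, non-linear messages, asymmetric aggregation, and all three readouts (Theorem \ref{thm:main}). The $m$ summands of the bound are the $m$ terms of the product rule, so only one layer has to be estimated.
\item We bound the resulting expression by a single geometric series (Theorem \ref{thm:gap}). This strengthens the depth bound of \citet{dg24}, and shows that its commute-time term never exceeds a term that the same bound subtracts (Corollary \ref{cor:commute}).
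\end{itemize}

\section{The Message-Passing setting}\label{sec:setting}

\textbf{Graphs and notation.} Let $\mathsf G=(\mathsf V,\sE)$ be a connected, undirected, non-bipartite graph on $n$ nodes, with adjacency matrix $\mathbf A$, degrees $d_i$ and degree matrix $\mathbf D$. Features are matrices $H\in\R^{n\times d}$, whose rows $H_i$ we regard as vectors of $\R^d$. We write $\|\cdot\|$ for Euclidean and operator norms, $\odot$ for the entrywise product, $\one$ for the all-ones vector and $e_i$ for the standard basis of $\R^n$. Inequalities between vectors or matrices are entrywise.

\textbf{The networks.} We use the model of \citet{dg24}. Fix a matrix $\sA\geq 0$ supported on the edges, not necessarily symmetric. Layer $t$ is the map
\begin{equation}\label{eq:layer}
F_t(H)=\sigma(G_t(H)),\qquad G_t(H)_i=\Omega^{(t)}H_i+W^{(t)}\sum_j\sA_{ij}\,\psi^{(t)}(H_i,H_j),
\end{equation}
where $\Omega^{(t)},W^{(t)}\in\R^{d\times d}$ and $\sigma:\R\to\R$ is applied to each entry. A network of depth $m$ outputs
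\[
y^{(m)}(X)=\theta^\top\mathsf{READ}(F(X)),\qquad F=F_m\circ\dots\circ F_1,\qquad\|\theta\|=1,
\]
where $\mathsf{READ}$ is the $\mathsf{SUM}$, the $\mathsf{MEAN}$ or the coordinatewise $\mathsf{MAX}$ of the rows.

\textbf{Regularity.} The maps $\sigma$ and $\psi^{(t)}:\R^d\times\R^d\to\R^d$ are $\mathcal C^2$, and for every $t$
\begin{equation}\label{eq:hyp}
\begin{gathered}
|\sigma'|,|\sigma''|\leq c_\sigma,\qquad\|\Omega^{(t)}\|\leq\omega,\qquad\|W^{(t)}\|\leq\sw,\\
\|\nabla_1\psi^{(t)}\|\leq c_1,\qquad\|\nabla_2\psi^{(t)}\|\leq c_2,\qquad\|\nabla^2\psi^{(t)}\|\leq c^{(2)},
\end{gathered}
\end{equation}
with $\sw>0$. Here $\nabla_1,\nabla_2$ are the Jacobians in the two arguments. From the last condition we only use that each of the four blocks of $\nabla^2\psi^{(t)}$ has norm at most $c^{(2)}$ as a bilinear map $\R^d\times\R^d\to\R^d$. This holds whether the norm in \eqref{eq:hyp} is that of a bilinear map or, as in \citet{dg24}, that of a flattened matrix.

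\section{On the mixing of one layer and of the whole network}\label{sec:mixing}

\begin{definition}[\citealp{dg24}]
The {\bf mixing} of a function $y:\R^{n\times d}\to\R$ at nodes $v,u$ is
\[
\mix_y(v,u)=\sup_X\max_{1\leq\alpha,\beta\leq d}\left|\frac{\partial^2y(X)}{\partial X_{v\alpha}\,\partial X_{u\beta}}\right|.
\]
\end{definition}
The supremum is over the inputs at which $y$ is twice differentiable. For $y^{(m)}$ these are all inputs, except possibly ties of the $\mathsf{MAX}$ readout.

To state the bound, let
\[
\sS=\frac{\omega}{\sw}\Id+c_1\diag(\sA\one)+c_2\sA,
\]
and for $0\leq k<m$ let
\begin{align*}
\sP_k&=(\sS^{m-k-1})^\top\diag(\one^\top\sS^k)\,\sA\,\sS^{m-k-1},\\
\sQ_k&=\sP_k+\sP_k^\top+(\sS^{m-k-1})^\top\diag\big(\one^\top\sS^k(\diag(\sA\one)+\sA)\big)\sS^{m-k-1}.
\end{align*}

\begin{theorem}[{\citealp[Theorem 3.2]{dg24}}]\label{thm:main}
For every network of Section \ref{sec:setting} and all nodes $v,u$,
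\[
\mix_{y^{(m)}}(v,u)\leq\Phi_m(v,u):=\sum_{k=0}^{m-1}(c_\sigma\sw)^{2m-k-1}\Big(\sw(\sS^{m-k})^\top\diag(\one^\top\sS^k)\sS^{m-k}+c^{(2)}\sQ_k\Big)_{vu}.
\]
\end{theorem}

\textbf{Where the formula comes from.} We measure a perturbation of the features by the vector of its $n$ row norms. Up to a factor $c_\sigma\sw$, the first derivative of a layer is then dominated by $\sS$, and its second derivative by the bilinear map
\begin{equation}\label{eq:B}
\sB(a,b)_i=\sw\,(\sS a)_i(\sS b)_i+c^{(2)}\sum_j\sA_{ij}(a_i+a_j)(b_i+b_j),\qquad a,b\in\R^n.
\end{equation}
The Jacobian of the network is a product of $m$ factors. Its derivative therefore has $m$ terms, and in each of them exactly one layer is differentiated twice. Two perturbations pass separately through $m-k-1$ layers and meet in $\sB$. The result passes through the last $k$ layers and is summed over the nodes. This describes the bound exactly:
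\begin{equation}\label{eq:Phi}
\Phi_m(v,u)=\sum_{k=0}^{m-1}(c_\sigma\sw)^{2m-k-1}\;\one^\top\sS^k\,\sB\big(\sS^{m-k-1}e_v,\,\sS^{m-k-1}e_u\big).
\end{equation}
Appendix \ref{app:mixing} proves \eqref{eq:Phi} and Theorem \ref{thm:main}.

\begin{tcolorbox}
\textbf{Message of the Section:} \emph{The mixing bound is the product rule with every layer replaced by the pair $(\sS,\sB)$. The three pieces of $\sQ_k$ come from expanding one product over the edges.}
\end{tcolorbox}

\section{The spectral gap controls the required depth}\label{sec:depth}

As in \citet[Section 4]{dg24}, we now take $c_\sigma=1$, $c_2>0$ and $\sA=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Let $0=\lambda_0<\lambda_1\leq\dots\leq\lambda_{n-1}<2$ be the eigenvalues of $\Id-\sA$, let $r$ be the graph distance from $v$ to $u$, and put
\[
\gamma=\sqrt{\frac{d_{\max}}{d_{\min}}},\qquad\mu=1+2c^{(2)}(1+\gamma),\qquad\rho=\max_{\ell\geq1}|1-c_2\lambda_\ell|,\qquad s=\max\{r-1,0\}.
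\]
If $\rho=0$, we read $\rho^0=1$ and $\rho^{-1}=\infty$.

By Theorem \ref{thm:main}, a network can represent a target $y$ only if $\mix_y(v,u)\leq\Phi_m(v,u)$. In the notation of \citet{dg24}, where $\widetilde{\mathsf{OSQ}}_{v,u}=1/\Phi_m(v,u)$, this is the condition $\widetilde{\mathsf{OSQ}}_{v,u}\cdot\mix_y(v,u)\leq1$.

\subsection{The bound without commute time}

\begin{theorem}\label{thm:gap}
Suppose that $\max\{\sw,\ \omega/\sw+c_1\gamma+c_2\}\leq1$. Then
\begin{equation}\label{eq:gap}
\Phi_m(v,u)\leq\gamma\mu\left(m\frac{\sqrt{d_vd_u}}{|\sE|}+\frac{\rho^s}{c_2\lambda_1}\right).
\end{equation}
Consequently, $\mix_y(v,u)\leq\Phi_m(v,u)$ forces
\begin{equation}\label{eq:depth}
m\geq\frac{|\sE|}{\sqrt{d_vd_u}}\left(\frac{\mix_y(v,u)}{\gamma\mu}-\frac{\rho^s}{c_2\lambda_1}\right).
\end{equation}
\end{theorem}

The proof compares $\Phi_m$ with $2m$ consecutive steps of a lazy random walk. The stationary part of the walk gives the first term of \eqref{eq:gap}, and the rest of the spectrum gives the second.

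\subsection{The bound with commute time}

The commute time $\tau(v,u)$ is the expected length of a round trip from $v$ to $u$ by the simple random walk. A classical estimate \citep{lovasz}, recalled in Appendix \ref{app:depth}, gives
\begin{equation}\label{eq:cancel}
\frac{\tau(v,u)}{4c_2}-\frac{|\sE|}{\sqrt{d_vd_u}}\cdot\frac{\gamma}{c_2\lambda_1}\leq0.
\end{equation}
We may therefore add this quantity to the right side of \eqref{eq:depth}.

\begin{corollary}[{\citealp[Theorem 4.4]{dg24}}]\label{cor:commute}
Under the assumptions of Theorem \ref{thm:gap}, if $\mix_y(v,u)\leq\Phi_m(v,u)$ then
\[
m\geq\frac{\tau(v,u)}{4c_2}+\frac{|\sE|}{\sqrt{d_vd_u}}\left(\frac{\mix_y(v,u)}{\gamma\mu}-\frac1{c_2}\Big(\frac{\gamma+\rho^{r-1}}{\lambda_1}+\frac{2c^{(2)}}{\mu}\Big)\right).
\]
\end{corollary}

The right side of \eqref{eq:depth} is always at least that of Corollary \ref{cor:commute}. The conclusion that strong mixing requires a depth of the order of the commute time is retained: by \eqref{eq:depth} and \eqref{eq:cancel}, we have $m\geq\tau(v,u)/(4c_2)$ once $\mix_y(v,u)\geq\gamma\mu(1+\gamma)/(c_2\lambda_1)$.

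\begin{tcolorbox}
\textbf{Message of the Section:} \emph{The depth bound comes from one geometric series. Commute time can be inserted in the last line, and inserting it never improves the bound.}
\end{tcolorbox}

\section{Discussion}

\textbf{Related work: Hessians of compositions.} Writing the Hessian of a composition as a sum over its factors is standard calculus. It underlies the curvature bounds for feed-forward networks of \citet[Lemma 1]{singla} and \citet[Theorem 1]{srinivas}. Those bounds control one global norm, which does not distinguish between pairs of nodes. Keeping a separate norm for each block is also an old device \citep{ostrowski}, and at first order it is implicit in the Jacobian estimates of \citet{topping,black,dg23}. Our proof of Theorem \ref{thm:main} combines these two ideas. Our treatment of ties in $\mathsf{MAX}$ is a second-order version of a familiar fact about piecewise smooth functions \citep{scholtes}.

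\textbf{Differences from the existing proofs.} Theorem \ref{thm:main}, Corollary \ref{cor:commute} and the matrix $\sS$ are due to \citet{dg24}. The later works we know of either quote these results \citep{southern} or adapt the coordinate induction to another architecture \citep{liu}. The original proof of Theorem \ref{thm:main} also rests on the chain rule, but it differentiates a layer, flattens a tensor and verifies the depth-$m$ formula all in one inductive step. We fix the two input directions first, so every quantity to be estimated is a vector in $\R^d$ and Kronecker products do not arise. We also expand before estimating, so there is no formula to verify by induction and no separate theorem on Jacobians.

For the depth bound, we keep two steps of \citet{dg24}: the comparison with a lazy walk and the insertion of odd powers. What is new is to merge the activation and message terms into one series, and to slide its range of summation. This removes the extraction of commute time from a spectral sum, the separate remainder estimates and the exceptional case of the complete graph. We have not seen \eqref{eq:depth} stated before.

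\subsection{Limitations and open directions}

\textbf{Scope.} We do not revisit the other results of \citet{dg24}, such as the minimal-depth case (their Theorem 4.3) or the bound on flattened node Hessians (their Theorem C.2). None of them is used here.

\textbf{The role of commute time.} Inequality \eqref{eq:cancel} concerns one particular lower bound. It does not say that commute time is irrelevant to over-squashing. To capture that role in a bound sharper than \eqref{eq:depth}, one could try to keep the signs of the eigenvectors at $v$ and $u$, which our last step discards.

\appendix

\section{Guide to the appendix}

Appendix \ref{app:mixing} proves Theorem \ref{thm:main} using only calculus. Appendix \ref{app:depth} proves Theorem \ref{thm:gap} and Corollary \ref{cor:commute}. Apart from the basic spectral properties of $\Id-\sA$, the one result we quote is the spectral formula for commute time, and only the corollary uses it.

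\section{Proofs for Section \ref{sec:mixing}}\label{app:mixing}

\textbf{Conventions.} Put $\kappa=c_\sigma\sw$. For $Y\in\R^{n\times d}$, let $[Y]=(\|Y_1\|,\dots,\|Y_n\|)^\top$. We view first derivatives $D$ as linear maps and second derivatives $D^2$ as bilinear maps.

\begin{lemma}[One layer]\label{lem:layer}
If $[Y]\leq a$ and $[Y']\leq b$, then for every $t$ and at every point $H$,
\[
[DF_t\,Y]\leq\kappa\,\sS a,\qquad[D^2F_t(Y,Y')]\leq\kappa\,\sB(a,b).
\]
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:layer}, with the derivatives of $\psi^{(t)}$ taken at $(H_i,H_j)$:
\begin{align*}
(DG_t\,Y)_i&=\Omega^{(t)}Y_i+W^{(t)}\sum_j\sA_{ij}\big(\nabla_1\psi^{(t)}\,Y_i+\nabla_2\psi^{(t)}\,Y_j\big),\\
D^2G_t(Y,Y')_i&=W^{(t)}\sum_j\sA_{ij}\,\nabla^2\psi^{(t)}\big((Y_i,Y_j),(Y'_i,Y'_j)\big).
\end{align*}
By \eqref{eq:hyp}, these vectors have norms at most $\sw(\sS a)_i$ and $\sw c^{(2)}\sum_j\sA_{ij}(a_i+a_j)(b_i+b_j)$, respectively. With $\sigma'$ and $\sigma''$ evaluated at $G_t(H)$, we have
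\[
DF_t\,Y=\sigma'\odot DG_t\,Y,\qquad D^2F_t(Y,Y')=\sigma''\odot DG_t\,Y\odot DG_t\,Y'+\sigma'\odot D^2G_t(Y,Y').
\]
Both claims follow from $|\sigma'|,|\sigma''|\leq c_\sigma$ and from $\|x\odot x'\|\leq\|x\|\,\|x'\|$ for $x,x'\in\R^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{The identity \eqref{eq:Phi}.} Fix $k$ and set $p^\top=\one^\top\sS^k$, $a=\sS^{m-k-1}e_v$ and $b=\sS^{m-k-1}e_u$. The definitions read
\[
\big((\sS^{m-k})^\top\diag(p)\,\sS^{m-k}\big)_{vu}=\sum_ip_i(\sS a)_i(\sS b)_i,\qquad(\sQ_k)_{vu}=\sum_{i,j}p_i\sA_{ij}\big(a_ib_j+a_jb_i+a_ib_i+a_jb_j\big).
\]
The last bracket is $(a_i+a_j)(b_i+b_j)$. Comparing with \eqref{eq:B} gives \eqref{eq:Phi}.

\textbf{The product rule.} Fix an input $X$. Let $Y,Y'$ be the unit directions of the coordinates $X_{v\alpha},X_{u\beta}$, so that $[Y]=e_v$ and $[Y']=e_u$. Take the derivatives of each $F_t$ at the input it receives, and write $J_t=DF_t$. Differentiating $DF=J_m\cdots J_1$ gives
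\[
D^2F(Y,Y')=\sum_{t=1}^mJ_m\cdots J_{t+1}\,D^2F_t\big(J_{t-1}\cdots J_1Y,\ J_{t-1}\cdots J_1Y'\big).
\]
Apply Lemma \ref{lem:layer} to each factor, put $k=m-t$, and sum over the nodes. By \eqref{eq:Phi},
\begin{equation}\label{eq:sum}
\sum_i\|D^2F(Y,Y')_i\|\leq\sum_{k=0}^{m-1}\one^\top(\kappa\sS)^k\,\kappa\,\sB\big((\kappa\sS)^{m-k-1}e_v,\ (\kappa\sS)^{m-k-1}e_u\big)=\Phi_m(v,u).
\end{equation}

\textbf{The readout.} By \eqref{eq:sum} and Cauchy--Schwarz, every function $X\mapsto\sum_i\eta_i^\top F(X)_i$ with all $\|\eta_i\|\leq1$ has mixing at most $\Phi_m(v,u)$. Taking $\eta_i=\theta$ or $\eta_i=\theta/n$ settles $\mathsf{SUM}$ and $\mathsf{MEAN}$.

For $\mathsf{MAX}$, assign each of the $d$ coordinates to a node, and let $\eta_i$ be $\theta$ with the coordinates not assigned to $i$ set to zero. This gives finitely many functions $f$ of the above form, and at each input $y^{(m)}$ equals one of them. Suppose that $y^{(m)}$ is twice differentiable at $X$, ties allowed. For any direction $U$, some $y^{(m)}-f$ vanishes at $X+U/N$ for infinitely many positive integers $N$. Taylor's formula then gives $D^2(y^{(m)}-f)(U,U)=0$ at $X$. The product over $f$ of these quadratic forms in $U$ is thus the zero polynomial, so one factor is zero. Hence the Hessian of $y^{(m)}$ at $X$ is that of some $f$, and it obeys the same bound. \qed

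\section{Proofs for Section \ref{sec:depth}}\label{app:depth}

Let $\phi_0,\dots,\phi_{n-1}$ be orthonormal eigenvectors of $\Id-\sA$ for $\lambda_0,\dots,\lambda_{n-1}$, with $\phi_0(i)=\sqrt{d_i/(2|\sE|)}$.

\subsection{Proof of Theorem \ref{thm:gap}}

Since $0<c_2\leq1$, the matrices
\[
\sZ=(1-c_2)\Id+c_2\sA,\qquad\sT=\sZ+2c^{(2)}(\gamma\Id+\sA)
\]
are nonnegative. They are symmetric, they commute with $\sA$, and they satisfy $\sZ\phi_0=\phi_0$, $\sT\phi_0=\mu\phi_0$ and $\|\sT\|\leq\mu$.

\textbf{Reduction to one series.} A nonnegative matrix that fixes $\phi_0$ has row sums at most $\max\phi_0/\min\phi_0=\gamma$. For $\sA$, this and the hypothesis give $\sS\leq\sZ$. For $\sZ^k$, it then gives $\one^\top\sS^k\leq\gamma\one^\top$. As $\sA$ is symmetric and $\sw\leq1$, summing \eqref{eq:B} over $i$ yields
\[
\one^\top\sB(a,b)\leq a^\top\big(\sZ^2+2c^{(2)}(\gamma\Id+\sA)\big)b\qquad\text{for }a,b\geq0.
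\]
Insert these bounds in \eqref{eq:Phi}, with $j=m-k-1$:
\[
\frac{\Phi_m(v,u)}{\gamma}\leq\sum_{j=0}^{m-1}\Big(\sZ\,\sZ^{2j+1}+2c^{(2)}(\gamma\Id+\sA)\sZ^{2j}\Big)_{vu}\leq\sum_{j=0}^{2m-1}(\sT\sZ^j)_{vu}\leq\sum_{j=s}^{s+2m-1}(\sT\sZ^j)_{vu}.
\]
The second inequality holds because each of the two summands of $\sT$ is at most $\sT$. For the third, all terms are nonnegative, and those with $j<s$ vanish, since $\sT\sZ^j$ is then a polynomial in $\sA$ of degree less than $r$.

\textbf{Summing the series.} Expand the last sum in the eigenbasis. The vector $\phi_0$ contributes $2m\mu\,\phi_0(v)\phi_0(u)=m\mu\sqrt{d_vd_u}/|\sE|$. For $\ell\geq1$, the eigenvalue $z=1-c_2\lambda_\ell$ of $\sZ$ lies in $(-1,1)$. The number of terms is even, so
\[
\Big|\sum_{j=s}^{s+2m-1}z^j\Big|=|z|^s\,\frac{1-z^{2m}}{c_2\lambda_\ell}\leq\frac{\rho^s}{c_2\lambda_1}.
\]
Since $\|\sT\|\leq\mu$ and $\sum_\ell|\phi_\ell(v)\phi_\ell(u)|\leq1$, these eigenvectors together contribute at most $\mu\rho^s/(c_2\lambda_1)$. This proves \eqref{eq:gap}, and rearranging gives \eqref{eq:depth}. \qed

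\subsection{Proof of Corollary \ref{cor:commute}}

The spectral formula for commute time \citep[Section 3]{lovasz}, followed by Bessel's inequality, gives
\[
\tau(v,u)=2|\sE|\sum_{\ell\geq1}\frac1{\lambda_\ell}\left(\frac{\phi_\ell(v)}{\sqrt{d_v}}-\frac{\phi_\ell(u)}{\sqrt{d_u}}\right)^2\leq\frac{2|\sE|}{\lambda_1}\left(\frac1{d_v}+\frac1{d_u}\right)\leq\frac{4\gamma|\sE|}{\lambda_1\sqrt{d_vd_u}}.
\]
This is \eqref{eq:cancel}. On the right of \eqref{eq:depth}, add the left side of \eqref{eq:cancel}, subtract $2c^{(2)}|\sE|/(c_2\mu\sqrt{d_vd_u})$, and replace $\rho^s$ by $\rho^{r-1}\geq\rho^s$. None of these changes increases the right side, and the result is the stated inequality. \qed

\end{document}
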